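# The Price of Attack Uncertainty: When Attacking Less Often Hurts More

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal in $\mathbb R^n$, with a known distribution of finite variance, is observed exactly unless it is attacked. An attack occurs with probability $p_a\in(0,1)$ and adds white Gaussian noise whose variance the adversary selects from $[\sigma_{\min}^2,\sigma_{\max}^2]$. For a Gaussian signal, the minimax mean squared error (MSE) never exceeds the minimum MSE under a permanent attack at full power. We show that this fails for other signals, and we study the largest ratio between the two costs. For $n=1$ we find it exactly; it lies between $2-p_a$ and $2$. For large $n$ it is of order $n/\log n$. It is asymptotic to $(1-p_a)n/(8\log n)$ if $\sigma_{\min}=\sigma_{\max}$, and to $n/(8\log n)$ if $\sigma_{\min}=0$. Large ratios require small errors: for every signal, the minimax MSE is at most twice the cost of the permanent attack plus $O(\sigma_{\max}^2n^{9/10})$, and no smaller factor works for all $p_a$.**

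## I. Introduction

An estimator that faces an adversary may not know whether the adversary is acting. Javidi, Kaspi, and Tyagi [8] modeled this by an observation that is noiseless with probability $1-p_a$ and is otherwise corrupted by Gaussian noise of adversarial variance. For a scalar Gaussian signal, they proved that the minimax estimator is unique and that the least favorable prior has finite support. They also noted that when $p_a=1$, the linear estimator designed for $\sigma_{\max}^2$ is minimax. The error of that estimator increases with the noise variance. So for a Gaussian signal, nothing is worse than a permanent attack at full power.

We ask whether this holds for every signal. Can an adversary gain by sometimes doing nothing, even though the power saved cannot be spent later?

When the variance is known, the *minimum mean squared error* (MMSE) increases with it, because the estimator can add noise itself (*cf.* [6]). Under attack uncertainty it does not know how much to add. For instance, let the signal be $\mathcal N(0,I_n)$ with probability $0.01$ and zero otherwise. An attack of unit variance makes the zero signal look exactly like an unattacked nonzero one. For large $n$, attacking 15% of the time then causes more than $1.75$ times the error caused by attacking all the time (Section IV-B).

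In general, let $\mathcal L$ be the minimax MSE, and let $m$ be the MMSE under the permanent attack at full power. Let $\Gamma_n$ be the supremum of $\mathcal L/m$ over signals in $\mathbb R^n$ with finite variance, and put $\rho=\sigma_{\min}^2/\sigma_{\max}^2$. We compute $\Gamma_1$ exactly. Our main result is that, for fixed $p_a>0$ and $\rho$,
$$
(1-p_a-o(1))\frac{n}{8\log n}\le\Gamma_n\le(1-p_a\rho+o(1))\frac{n}{8\log n}.
$$
We also prove that every such signal satisfies
$$
\mathcal L\le(2-p_a\rho)\,m+O(\sigma_{\max}^2n^{9/10}).
$$
The leading constants in both upper bounds are optimal for the on-off attack, $\rho=1$, and for the full range of variances, $\rho=0$. We do not determine the optimal constants for $0<\rho<1$.

Pulsed jamming is known to help a jammer with an average power constraint (*cf.* [1]), but that gain comes from a higher peak power, which is unavailable here. The closest line of work concerns *blind denoising*. Gnansambandam and Chan [5] give algorithms for training one denoiser over a range of noise levels. Kadkhodaie, Pooladian, Chewi, and Simoncelli [9] show that the noise level can be inferred from one observation when the signal has low intrinsic dimension, and Shen [10] studies the minimax rates for that task. Our bounds need no structural assumption, and they cover signals for which the noise level cannot be inferred. We are not aware of an earlier comparison of $\mathcal L$ with $m$ that holds for all signals.

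Section II gives the formulation, solves the scalar case, and proves a general bound on the conditional mean. Section III contains the main result. Section IV proves the bound with an additive remainder.

## II. The conditional mean under weaker attacks

This section examines the estimator designed for the permanent attack. Convexity alone controls its error under all weaker attacks.

### A. Formulation

By scaling, take $\sigma_{\max}^2=1$ and $\sigma_{\min}^2=\rho\in[0,1]$, and fix $p_a\in(0,1]$. Let $X\sim P$ be a nonconstant random vector in $\mathbb R^n$ with $\mathbb E|X|^2<\infty$. Let $Z,Z',Z''$ be standard Gaussian vectors, independent of each other and of $X$. For a Borel estimator $e$, put
$$
Y_\theta=X+\sqrt\theta Z,\qquad \ell(e,\theta)=\mathbb E|X-e(Y_\theta)|^2 .
$$

**Definition 1.** The minimax cost and the cost of the permanent attack are
$$
\mathcal L=\mathcal L(p_a,\rho)=\inf_e\Big[(1-p_a)\ell(e,0)+p_a\sup_{\rho\le\theta\le1}\ell(e,\theta)\Big],\qquad m=\inf_e\ell(e,1).
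$$
The *price of attack uncertainty* is $\Gamma_n=\sup_P\mathcal L/m$.

Since the adversary may randomize,
$$
\mathcal L(p_a,\rho)\ge\mathcal L(p_a,1),\qquad \mathcal L(p_a,0)\ge\mathcal L(p,1)\quad\text{for }0<p\le p_a. \tag{1}
$$
Our lower bounds use the elementary inequality
$$
\alpha|e-x|^2+\beta|e-x'|^2\ge\frac{\alpha\beta}{\alpha+\beta}|x-x'|^2 . \tag{2}
$$

Write $\phi_\theta$ for the $\mathcal N(0,\theta I)$ density, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. Logarithms are natural, and $\mathcal I(\kappa)=(\kappa-1-\log\kappa)/2$. For $0<\theta\le\theta'$,
$$
\phi_\theta\le(\theta'/\theta)^{n/2}\phi_{\theta'},\qquad
\phi_\theta(z)\le\exp\big(-n\mathcal I(\theta'/\theta)\big)\phi_{\theta'}(z)\ \text{ if }|z|^2\ge\theta'n. \tag{3}
$$
We also use the Gaussian Poincaré inequality $\operatorname{Var}g(Z)\le\mathbb E|\nabla g(Z)|^2$.

For $\theta>0$, let $f_\theta$ be the density of $Y_\theta$. The derivatives of $\log f_\theta$ are polynomials in conditional moments of the noise. They grow at most polynomially and have all moments under $f_\theta$, which justifies the integrations by parts below. Put
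$$
f=f_1,\qquad s=\nabla\log f,\qquad \Lambda(y)=\log f(y)+|y|^2/2,\qquad c=\Delta\Lambda .
$$
The conditional mean of $X$ given $Y_1=y$ is $e_1(y)=\nabla\Lambda(y)=y+s(y)$, and the conditional covariance is $\nabla^2\Lambda(y)$. Hence $\Lambda$ is convex, and
$$
\int fc=m,\qquad \ell(e,1)=m+\int f|e-e_1|^2 . \tag{4}
$$

### B. Scalar signals

**Theorem 1.** *With the convention $\Phi(b/0)=1$,*
$$
\Gamma_1=\sup_{b>0}\frac{1-p_a+p_a\Phi(b/\sqrt\rho)}{\Phi(b)} .
$$
*In particular, $\Gamma_1=2-p_a$ for $\rho=1$, and $\Gamma_1=2$ for $\rho=0$.*

*Proof:* Denote the supremum by $\gamma\ge1$. Since $e_1$ is nondecreasing, $K=\{z:|e_1(x+z)-x|^2\le r\}$ is a closed interval for all $x$ and $r$. Let $\beta(\theta)=\mathbb P(\sqrt\theta Z\notin K)$.

If $K$ is empty or contains $0$, then $\beta(\theta)\le\beta(1)$ for all $\theta\le1$. Otherwise we may assume by symmetry that $K$ has endpoints $0<b\le b'\le\infty$. Then, for $\theta\in[\rho,1]$,
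$$
(1-p_a)\beta(0)+p_a\beta(\theta)\le1-p_a+p_a\Phi(b/\sqrt\rho)+\bar\Phi(b')\le\gamma\beta(1).
$$
Integrating over $r>0$ and $x\sim P$ gives $\mathcal L\le\gamma m$.

For the converse we adapt the two-point priors of sparse estimation [4]. Fix $b>0$ and $0<\epsilon<\min(b,1)$, and let $A\to\infty$. Take $P=(\delta_A+wQ)/(1+w)$, where $Q$ is uniform on $[0,1/A]$ and $w=\exp(-(A+b)^2/2)$. The estimator $A\mathbf 1\{y\ge-b\}$ gives
$$
(1+w)m\le A^2\bar\Phi(A+b)+w\big(A^2\Phi(b+1/A)+A^{-2}\big)=wA^2(\Phi(b)+o(1)).
$$

Let an attack use variance $1$ with probability $\epsilon$ and variance $\rho$ otherwise. Given that $X$ is drawn from $Q$, the observation has a density $g\le A$. On $[-b+\epsilon,A]$ we have $\phi_1(y-A)\ge w\exp(\epsilon A)/3$, so $wg(y)=o(p_a\epsilon\phi_1(y-A))$ uniformly there. Applying (2) at each such $y$,
$$
(1+w)\mathcal L\ge(1-o(1))wA^2\int_{-b+\epsilon}^Ag
\ge wA^2\Big[1-p_a+p_a(1-\epsilon)\Phi\Big(\frac{b-\epsilon}{\sqrt\rho}\Big)-o(1)\Big].
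$$
Letting $A\to\infty$ and then $\epsilon\to0$ completes the proof. ■

### C. A bound in every dimension

From now on, $o(\cdot)$ refers to $n\to\infty$. In the upper bounds it is uniform in $P$, in the noise variances, and in the points $x,y$.

For $t\in(0,1]$ and $x,y\in\mathbb R^n$, let $y'=y+\sqrt tZ'$. With $\mathbb E'$ denoting expectation over $Z'$, define
$$
G=\mathbb E'\Lambda(y')-\Lambda(y),\qquad H=\mathbb E'c(y'),\qquad \bar e=\mathbb E'e_1(y'),
$$
$$
v=\mathbb E'|e_1(y')-\bar e|^2,\qquad R=\mathbb E'|e_1(y')-x|^2=v+|\bar e-x|^2 .
$$
Convexity and Gaussian integration by parts give
$$
0\le G\le\sqrt t\,\mathbb E'[Z'\cdot(e_1(y')-\bar e)]=tH\le\sqrt{tnv}. \tag{5}
$$

**Lemma 2.** *For every $u>0$,*
$$
u\,|e_1(y)-x|\le G/\sqrt t+\sqrt{R/\bar\Phi(u)} .
$$

*Proof:* Let $a=e_1(y)-x$ and $U(z)=(\Lambda(y+\sqrt tz)-\Lambda(y))/\sqrt t-x\cdot z$. Then $U(Z')$ has mean $G/\sqrt t$ and, by the Poincaré inequality, variance at most $R$. By convexity $U(z)\ge a\cdot z$, so $U(Z')\ge u|a|$ with probability at least $\bar\Phi(u)$. Chebyshev's inequality gives the claim. ■

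For the rest of the paper, define $u$ by $\bar\Phi(u)=\sqrt{\log n}/n$, and put $\gamma_n=n/u^2\sim n/(2\log n)$. Lemma 2 and (5) give
$$
|e_1(y)-x|^2\le\frac{G^2}{tu^2}+o(\gamma_n)R\le(1+o(1))\gamma_nR. \tag{6}
$$
If $x=X$, $y=Y_\theta$, and $t=1-\theta$, then $\mathbb ER=m$. This proves the following.

**Corollary 3.** *For all $\theta\in[0,1]$, $\ \ell(e_1,\theta)\le(1+o(1))\gamma_nm$.*

## III. The price of attack uncertainty in high dimension

Corollary 3 has the right order, but its constant is too large by a factor of four. We recover this factor by modifying $e_1$ on a set that is negligible under the permanent attack. We then construct a signal for which no estimator does better.

### A. A modified conditional mean

Let $\mathcal T=\{k/n^2:1\le k\le n^2\}$, and define
$$
q(y)=\sum_{t\in\mathcal T}\ \sum_{\lambda\in\{0,1\}}\int f(y')c(y')\,\phi_t\big(y'+\lambda ts(y')-y\big)\,dy',
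$$
$$
B=\{y:q(y)\ge n^3f(y)|s(y)|^2\}.
$$
The kernel with $\lambda=1$ is one step of a reverse diffusion, as in the variational bound for diffusion models [11]. The weight $c$ makes the total mass proportional to $m$, however small $m$ is: $\int q=2n^2m$.

Let $\hat e(y)=y$ if $y\in B$ and $|s(y)|\ge2\sqrt n$, and let $\hat e(y)=e_1(y)$ otherwise. By (4),
$$
\ell(\hat e,1)\le(1+2/n)m. \tag{7}
$$

The next lemma improves (5) outside $B$. In the notation of Section II-C, put
$$
r^2=n+v+|\bar e-y|^2,\qquad S=v+|\bar e-y|^2+(1-t)(2H-n).
$$

**Lemma 4.** *For $\epsilon\in(0,1)$ and $n\ge n_0(\epsilon)$, the following holds. If $y\notin B$, $t\in\mathcal T$, and $G\ge\epsilon\sqrt n\,r$, then*
$$
G\le\frac t2\min\{n,S\}+\epsilon^2n .
$$

*Proof:* Regard $y'=y+\sqrt tz$ as a function of a standard Gaussian $z$, and abbreviate $c=c(y')$. Set
$$
h=e_1(y')-\bar e,\qquad W=\Lambda(y')-\Lambda(y)-\sqrt t\,\bar e\cdot z,
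$$
$$
\xi_\lambda=\log\frac{f(y')}{f(y)}-\lambda\Big(\sqrt t\,z\cdot s(y')+\frac t2|s(y')|^2\Big),\qquad\lambda\in\{0,1\}.
$$
Keeping one term in the definition of $q$ gives
$$
q(y)\ge f(y)\,\mathbb E'[c\exp\xi_\lambda]. \tag{8}
$$
Since $s(y')=\bar e-y+h-\sqrt tz$, the identity in (5) gives
$$
\mathbb E'|s(y')|^2=|\bar e-y|^2+v-2tH+tn\le r^2,\qquad \sqrt t\,\mathbb E'[z\cdot s(y')]=t(H-n).
$$
Consequently,
$$
\mathbb E'\xi_0=G-tn/2,\qquad \mathbb E'\xi_1=G-tS/2. \tag{9}
$$
The matrix $\nabla_zh$ is positive semidefinite with trace $\sqrt t\,c$. Therefore
$$
|\nabla_z\xi_\lambda|\le2(1+c)(r+|h|+|z|). \tag{10}
$$

We claim that for $\delta\in(0,1)$ and $n\ge n_0(\epsilon,\delta)$,
$$
\mathbb P(\xi_\lambda\ge\omega)\ge\delta\quad\Longrightarrow\quad\omega\le2r. \tag{11}
$$
To see this, let $M=2/\sqrt\delta$, so that $\mathbb P(|z|+|h|>Mr)\le\delta/2$. With $\eta(x)=\min\{1,(1-x)_+\}$, define
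$$
\chi=\eta\Big(\frac{\omega-\xi_\lambda}{r}\Big)\,\eta\Big(\frac{|z|+|h|}{r}-M\Big).
$$
This Lipschitz function equals $1$ with probability at least $\delta/2$. It vanishes outside
$$
\mathcal D=\{\xi_\lambda\ge\omega-r,\ |z|+|h|\le(M+1)r\}.
$$
By (10), $|\nabla\chi|\le K(1+c)\mathbf 1_{\mathcal D}$ almost everywhere. Here $K$, and $K'$ below, depend only on $\delta$.

The variable $W$ has mean $G$ and variance at most $r^2$, and $W\le\sqrt t\,z\cdot h$ by convexity. Integrating by parts,
$$
\frac{\delta G}2-r\le\mathbb E'[\chi W]\le t\,\mathbb E'[\chi c]+\sqrt t\,\mathbb E'[\nabla\chi\cdot h]\le K'r\big(1+\mathbb E'[c\mathbf 1_{\mathcal D}]\big).
$$
As $G\ge\epsilon\sqrt n\,r$, it follows that $\mathbb E'[c\mathbf 1_{\mathcal D}]\ge1$ for large $n$. Then (8) yields $q(y)\ge f(y)\exp(\omega-r)$.

On the other hand, (6) with $x=\bar e$ gives $|s(y)|\le|\bar e-y|+\sqrt{nv}\le2\sqrt n\,r$. Since $y\notin B$ and $r\ge\sqrt n$, we obtain $\exp(\omega-r)\le4n^4r^2\le\exp r$. This proves (11).

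We first apply (11) with $\lambda=0$. The Poincaré inequality gives $\operatorname{Var}\xi_0\le r^2$, so $\xi_0\ge\mathbb E'\xi_0-2r$ with probability at least $3/4$. By (9) and (11), $G\le tn/2+4r$. Together with $G\ge\epsilon\sqrt n\,r$, this forces $r\le\sqrt n/\epsilon$ for large $n$. Hence $G\le tn/2+\epsilon^2n$.

Next take $\lambda=1$. We have $\xi_1\le\xi_0+|z|^2/2$ and $\mathbb E'\xi_1\ge\mathbb E'\xi_0-2r^2$. Thus $V=\xi_1-\mathbb E'\xi_1+\epsilon^2n/2$ satisfies
$$
\mathbb E'V=\epsilon^2n/2,\qquad (\mathbb E'V_+^2)^{1/2}\le5r^2\le5n/\epsilon^2 .
$$
The Cauchy–Schwarz inequality gives $\mathbb P(V\ge0)\ge\epsilon^8/100$. By (9) and (11), $G-tS/2\le\epsilon^2n/2+2r\le\epsilon^2n$ for large $n$. ■

**Lemma 5.** *Uniformly in $P$ and $\theta\in[0,1]$,*
$$
\ell(\hat e,\theta)\le(1-\theta+o(1))\frac{n}{8\log n}\,m .
$$

*Proof:* For $\theta\ge1-n^{-2}$, use (3) and (7). Otherwise, let $t$ be the largest element of $\mathcal T$ with $t\le1-\theta$. Put $N=\sqrt\theta Z$, and evaluate all the quantities above at $x=X$ and $y=X+N$. Since $1-n^{-2}\le\theta+t\le1$, (3) and (4) give
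$$
\mathbb ER\le(1+o(1))m,\qquad \mathbb EH\le(1+o(1))m. \tag{12}
$$
Fix $\epsilon\in(0,1/4)$ and let $\theta'=\min\{1,\theta+\epsilon^2\}$. The definition of $\hat e$ shows that $|\hat e(y)-X|\le|e_1(y)-X|$ whenever $|N|^2\le n$. Each of the following three events contributes $o(\gamma_n)m$ to $\ell(\hat e,\theta)$.

1. The event $|N|^2>n$. By (3), its contribution is at most $\ell(\hat e,1)$.
2. The event $\theta'n<|N|^2\le n$. If it has positive probability, then $\theta'/\theta\ge1+\epsilon^2$. By (3) it contributes at most $o(1)\ell(e_1,\theta')$, and Corollary 3 applies.
3. The event $|N|^2\le n$, $y\in B$. Here the error is also at most $3\sqrt n$. By (5) and (6), its square is at most $\min\{9n,H^2\}+o(\gamma_n)R\le3\sqrt nH+o(\gamma_n)R$.

The remaining event is $\mathcal F=\{|N|^2\le\theta'n,\ y\notin B\}$. The estimator $\hat e$ does not depend on $\epsilon$, so by (6) it suffices to prove
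$$
\mathbb E[G^2/t;\mathcal F]\le\big(t/4+O(\sqrt\epsilon)+o(1)\big)nm. \tag{13}
$$

Let $d=\bar e-X$ and $\zeta=\theta H-N\cdot d$, and note that $H=\operatorname{div}_y\bar e$. For a smooth field $g$ whose derivatives grow polynomially, the second-order Stein identity [12], [2] states that
$$
\mathbb E\big(N\cdot g(N)-\theta\operatorname{div}g(N)\big)^2=\theta\,\mathbb E|g(N)|^2+\theta^2\,\mathbb E\operatorname{tr}\big[(\nabla g(N))^2\big].
$$
Also $\nabla\bar e=\mathbb E'[(e_1(y')-\bar e)Z'^{\mathsf T}]/\sqrt t$, so Bessel's inequality gives $\|\nabla\bar e\|_F^2\le v/t$. Applying the identity conditionally on $X$,
$$
\mathbb E\zeta^2\le\mathbb ER/t. \tag{14}
$$

Suppose first that $t\le\epsilon$. Then $\theta\ge1/2$, and on $\mathcal F$ we have $G^2/t\le tH^2\le8t(nR+\zeta^2)$. The expectation is at most $8(\epsilon n+1)\mathbb ER$, which proves (13).

Now suppose that $t>\epsilon$. On $\mathcal F$ we have $r\le2(\sqrt n+\sqrt R)$. On the part of $\mathcal F$ where $G<\epsilon\sqrt n\,r$, (5) gives
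$$
G^2/t\le2\epsilon\big(nH+nR/\sqrt t\big)\le2\sqrt\epsilon\,n(H+R).
$$
Let $\mathcal A$ be the rest of $\mathcal F$. There $G\ge\epsilon n$, so
$$
\mathbb P(\mathcal A)\le t\,\mathbb EH/(\epsilon n). \tag{15}
$$
Multiplying the two bounds of Lemma 4 gives, on $\mathcal A$,
$$
G^2/t\le(1+2\epsilon)\frac n2\Big(\frac{tS}2+\epsilon^2n\Big).
$$
Since $\bar e-y=d-N$ and $0\le1-t-\theta\le n^{-2}$, on $\mathcal F$ we also have
$$
S\le R+2|\zeta|+\epsilon^2n+2H/n^2 .
$$
By (12), (14), and (15), $\mathbb E[|\zeta|;\mathcal A]=o(m)$ and $\epsilon^2n\,\mathbb P(\mathcal A)=O(\epsilon)m$. Hence $\mathbb E[G^2/t;\mathcal A]\le(t/4+O(\epsilon)+o(1))nm$, and (13) follows. ■

### B. An asymptotically least favorable signal

The signal below consists of a likely atom and a distant, rare, diffuse component. Under attack, the diffuse component is recognizable from its energy. Without the energy supplied by the attack, it is mistaken for a large deviation of the attacked atom.

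**Lemma 6.** *For $p_a\in(0,1)$ and $\rho=1$, $\ \Gamma_n\ge(1-p_a-o(1))\,n/(8\log n)$.*

*Proof:* Fix $\epsilon\in(0,1/4)$, and put
$$
k=n-1,\qquad \tau=\log n,\qquad A=(\tfrac12-2\epsilon)\,n/u,
$$
$$
\kappa=A^2/2+k\mathcal I(\tau),\qquad w=\exp(-\kappa-\epsilon n).
$$
Write $x=(x_1,\tilde x)\in\mathbb R\times\mathbb R^k$ and $a=(A,0)$. Let $Q$ be the product of the uniform law on $[0,1]$ and $\mathcal N(0,\tau I_k)$, and let $g$ be its density. Take $P=(\delta_a+wQ)/(1+w)$.

For $x\sim Q$, we have in probability
$$
\log\frac{g(x)}{\phi_1(x-a)}=\frac{\log2\pi}2+\frac{(A-x_1)^2}2-\frac k2\log\tau+\frac{\tau-1}{2\tau}|\tilde x|^2=\kappa+o(n).
$$
Thus $wg(x)/\phi_1(x-a)\to0$ in probability. Keep only the costs of the unattacked diffuse component and of the attacked atom. Applying (2) with $\alpha=(1-p_a)wg(y)$ and $\beta=p_a\phi_1(y-a)$ gives
$$
(1+w)\mathcal L\ge(1-p_a-o(1))\,wA^2. \tag{16}
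$$

To bound $m$, use the estimator that returns $y$ on
$$
\mathcal S=\{y:\ y_1\le1+u,\ |\tilde y|^2\ge k(\tau+1-\epsilon)\}
$$
and returns $a$ elsewhere. If $X\sim Q$, the observation misses $\mathcal S$ with probability at most
$$
\bar\Phi(u)+\exp\Big(-\frac{k\epsilon^2}{4(\tau+1)^2}\Big)\le2\bar\Phi(u)
$$
for large $n$. The MSE in this case is at most
$$
n+2A^2\bar\Phi(u)+O\big(n\tau\,\bar\Phi(u)^{1/2}\big)=(1+o(1))n.
$$

If $X=a$, the Chernoff bounds for the two independent conditions give
$$
\mathbb P(a+Z\in\mathcal S)\le\exp\Big(-\frac{(A-u-1)^2}2-k\mathcal I(\tau+1-\epsilon)\Big)
=\exp\big(-\kappa-\tfrac32\epsilon n+o(n)\big).
$$
The MSE in this case is at most $n^3w\exp(-\epsilon n/3)+\mathbb E[|Z|^2;|Z|^2>n^3]$. This is $o(w)$, because $w\ge\exp(-n^2)$.

Therefore $(1+w)m\le(1+o(1))wn$. With (16), this gives
$$
\mathcal L/m\ge(1-p_a-o(1))(\tfrac12-2\epsilon)^2\gamma_n,
$$
and $\epsilon$ is arbitrary. ■

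We can now state the main result.

**Theorem 7.** *For every $p_a\in(0,1]$ and $\rho\in[0,1]$,*
$$
1-p_a\le\liminf_{n\to\infty}\frac{8\log n}{n}\Gamma_n\le\limsup_{n\to\infty}\frac{8\log n}{n}\Gamma_n\le1-p_a\rho .
$$
*For $\rho\in\{0,1\}$, the limit exists and equals $1-p_a\rho$.*

*Proof:* Lemma 5 gives the upper bound, since $(1-p_a)+p_a(1-\rho)=1-p_a\rho$. Lemma 6 and (1) give the lower bound. For $\rho=0$, use the second inequality in (1) and let $p\to0$. ■

## IV. A factor of two up to a sublinear remainder

The signal in Lemma 6 has a very small MMSE, namely $\exp(-\Theta(n^2/\log n))$. We now show that a large ratio is impossible when $m$ is proportional to $n$, and we identify the ratio that is still possible.

**Theorem 8.** *There is an absolute constant $C$ such that, for every $n$ and $P$, a single estimator $e$ satisfies*
$$
\ell(e,\theta)\le(2-\theta)m+Cn^{9/10}\qquad\text{for all }\theta\in[0,1].
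$$
*Consequently, $\mathcal L\le(2-p_a\rho)m+Cn^{9/10}$. For $\rho\in\{0,1\}$, the coefficient $2-p_a\rho$ cannot be reduced, even if the remainder is relaxed to $o(n)$.*

### A. The estimator and its cost

We may assume that $n$ is large, since $e(y)=y$ covers bounded $n$. Let $\delta=n^{-3/5}$, let $T$ be an independent uniform variable on $[\delta,2\delta]$, and put
$$
\bar f_T=\frac12\int_0^2f_{\theta'+T}\,d\theta',\qquad \psi(x)=x\min\{1,n/|x|^2\}.
$$
The map $\psi$ is $1$-Lipschitz, and $|\psi|\le\sqrt n$. On observing $y$, form $y'=y+\sqrt TZ'$ and return
$$
y'+\psi\big(\nabla\log\bar f_T(y')\big).
$$
This is an analogue of the positive-part James–Stein rule [7], with the score in place of the observation. Averaging over $(T,Z')$ gives a deterministic estimator whose cost is no larger.

*Proof of the upper bound:* Fix $\theta$, and put $t=1-\theta$ and $\vartheta=\theta+T$. Given $T$, the pair $(X,y')$ has the law of $(X,Y_\vartheta)$. In this proof write
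$$
s=\nabla\log f_\vartheta,\qquad M=\nabla s,\qquad j=|s|^2/n,
$$
all evaluated at $Y_\vartheta$. Let $J(\cdot)$ denote the Fisher information, $J(\vartheta)=\int f_\vartheta|\nabla\log f_\vartheta|^2$.

*Step 1: replacing the score.* By (3), $f_{\theta+\delta}\le2f_{\theta'+\delta}$ for $\theta\le\theta'\le\theta+\delta/n$. Hence the Kullback–Leibler divergence satisfies $D(f_{\theta+\delta}\|\bar f_\delta)\le\log(4n/\delta)$. Both densities evolve by the heat flow, so the relative de Bruijn identity (*cf.* [13]) gives
$$
\frac{d}{dT}D(f_{\theta+T}\|\bar f_T)=-\frac12\int f_\vartheta\,|s-\nabla\log\bar f_T|^2 .
$$
Averaging over $T$, we get $\mathbb E|s-\nabla\log\bar f_T|^2\le2\delta^{-1}\log(4n/\delta)$. Replacing our estimator by $Y_\vartheta+\psi(s)$ therefore changes the MSE by $O(\sqrt{n\log n/\delta})=O(n^{9/10})$.

*Step 2: the cost in terms of $j$.* Given $T$, we have $\mathbb E[Y_\vartheta-X\mid Y_\vartheta]=-\vartheta s$. So the MSE of $Y_\vartheta+\psi(s)$ is
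$$
n\,\mathbb E\big[\vartheta(1-2\min\{j,1\})+\min\{j,1/j\}\big].
$$
Replacing the factor $\vartheta$ by $\theta$ changes this by at most $2\delta n$. The bracket then equals $(1-\theta j)/j$ for $j\ge1$, and $1-\theta j-t(1-j)$ for $j\le1$. In both cases it is at most
$$
\frac{(1-\theta j)_+}{\max\{1,j\}}\le(1+t)\Big(1-\frac{j}{1+tj}+(\theta j-1)_+\Big).
$$
By Jensen's inequality, $\theta j\le\mathbb E[|Z|^2\mid Y_\vartheta,T]/n$, so $\mathbb E(\theta j-1)_+\le\sqrt{2/n}$. Thus
$$
\ell(e,\theta)\le(2-\theta)\Big(n-n\,\mathbb E\frac j{1+tj}\Big)+O(n^{9/10}). \tag{17}
$$

*Step 3: a local Fisher information inequality.* We follow Blachman's proof of Stam's inequality [3], but let the weight depend on the observation. Fix $T$ and realize $Y_{1+T}=Y_\vartheta+\sqrt tZ''$. Put
$$
\lambda=\frac1{1+tj},\qquad V=\lambda s+\nabla\lambda-\sqrt t\,\lambda jZ''.
$$
Since $\lambda+t\lambda j=1$, integration by parts gives $\mathbb E[g(Y_{1+T})V]=-\mathbb E\nabla g(Y_{1+T})$ for every test function $g$. So $\mathbb E[V\mid Y_{1+T}]$ is the score of $Y_{1+T}$, and
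$$
J(1+T)\le\mathbb E|V|^2=n\,\mathbb E\frac j{1+tj}+2\,\mathbb E[\lambda s\cdot\nabla\lambda]+\mathbb E|\nabla\lambda|^2. \tag{18}
$$
Here $\nabla\lambda=-2t\lambda^2Ms/n$, and $M=\vartheta^{-2}\operatorname{Cov}(X\mid Y_\vartheta)-I/\vartheta\succeq-I/\delta$. It follows that
$$
2\lambda s\cdot\nabla\lambda\le4/\delta,\qquad |\nabla\lambda|^2\le4t\lambda^{3/2}\|M\|_F^2/n .
$$

To control the last quantity, let $\Psi(x)=(1+t|x|^2/n)^{1/2}$ and $F=\Psi(s)$. The Hessian satisfies $\nabla^2\Psi(s)\succeq(t/n)\lambda^{3/2}I$. From $\partial_\vartheta f_\vartheta=\frac12\Delta f_\vartheta$ we get $\partial_\vartheta s=\frac12\Delta s+Ms$, and therefore
$$
\frac d{d\vartheta}\int f_\vartheta F=\int f_\vartheta(\Delta F+s\cdot\nabla F)-\frac12\int f_\vartheta\operatorname{tr}\big(M\,\nabla^2\Psi(s)\,M\big).
$$
The first integral on the right is $\int\operatorname{div}(f_\vartheta\nabla F)=0$. Hence $\mathbb E|\nabla\lambda|^2\le-8\frac d{d\vartheta}\mathbb EF$.

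Since $\mathbb Ej\le1/\delta$, we have $0\le\mathbb EF\le\sqrt{1+1/\delta}$. The average of $\mathbb E|\nabla\lambda|^2$ over $T$ is therefore $O(\delta^{-3/2})=O(n^{9/10})$. Averaging (18) and inserting it in (17),
$$
\ell(e,\theta)\le(2-\theta)\big(n-\mathbb EJ(1+T)\big)+O(n^{9/10}). \tag{19}
$$

*Step 4: returning to unit variance.* Let $\tilde e(y)$ be the projection of $e_1(y)$ onto the ball of radius $2\sqrt n$ about $y$. By (4) and Jensen's inequality,
$$
\ell(\tilde e,1)\le m+\mathbb E(|Z|-2\sqrt n)_+^2\le m+1 .
$$
At unit variance, the squared error of $\tilde e$ has second moment $O(n^2)$. The $\chi^2$-divergence of $\phi_{1+T}$ from $\phi_1$ is $(1-T^2)^{-n/2}-1=O(n\delta^2)$. By the Cauchy–Schwarz inequality,
$$
\ell(\tilde e,1+T)\le m+O(n^{3/2}\delta).
$$
The MMSE at variance $1+T$ equals $(1+T)n-(1+T)^2J(1+T)$, and it is at most $\ell(\tilde e,1+T)$. Hence $n-J(1+T)\le m+O(n^{9/10})$, and (19) gives the upper bound. ■

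### B. Optimality of the coefficient

*Proof of the last assertion of Theorem 8:* Fix $w\in(0,1)$, and take $P=(1-w)\delta_0+w\,\mathcal N(0,I_n)$. Revealing the component shows that $m\ge wn/2$. The estimator $\frac y2\mathbf 1\{|y|^2\ge3n/2\}$ shows that $m\le wn/2+o(n)$.

For $\rho=1$, the attacked Gaussian component costs every estimator at least $p_awn/2$. The attacked atom and the unattacked Gaussian component both produce an $\mathcal N(0,I_n)$ observation $y$. Their correct estimates are $0$ and $y$, respectively. By (2),
$$
\liminf_{n\to\infty}\frac{\mathcal L}{m}\ge p_a+\frac{2p_a(1-p_a)(1-w)}{p_a(1-w)+(1-p_a)w}. \tag{20}
$$
The right side tends to $2-p_a$ as $w\to0$. For fixed $w$, a remainder $o(n)$ is negligible compared with $m$. This proves optimality for $\rho=1$. For $\rho=0$, use (1) and let $p\to0$. ■

With $w=0.01$ and $p_a=0.15$, the right side of (20) exceeds $1.75$. This is the example in Section I.
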